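# ALMOST SUFFICIENT: THE PRICE OF POOLED COUNTS UNDER BOUNDED ACTION INFLUENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous Markov decision process, the table of exogenous transition counts, pooled over all actions, is a sufficient statistic. When actions perturb the exogenous kernel by $\varepsilon$, planners built on this table can lose order $\varepsilon$ per episode. We ask whether the planners or the table are responsible, and study all rules that map the current table to a policy.

On two instances with the same known rewards, every such rule has worst-case regret $\Omega(\min\{1,\varepsilon\bar X\}HK)$, where $\bar X$ is the action budget, $H$ the horizon and $K$ the number of episodes. The linear term disappears when the table determines the total reward. Using only the clock and that total, a learner can compete with any $N$ policies at regret $O(H\sqrt{NK\ln N})$. This rate is optimal for such learners, so in a stochastic bandit, keeping no record of one's actions costs exactly a factor of order $\sqrt{\ln N}$. For finite families whose table reduces to one counter, a linear program gives the exact coefficient of the linear term.

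## 1 Introduction

Forecasts of demand or prices are often built from a record of outcomes that omits the decisions in force at the time. In an exogenous Markov decision process (Exo-MDP) the omission is harmless. The uncertain part of the state ignores the learner, so its pooled transition counts contain everything the data say about the model (Wan et al., 2024; Liang et al., 2026).

Anonymous (2027) allows an action $a$ to move the exogenous kernel by $\varepsilon|a|$. That paper shows that two count-based algorithms, Exo-UCBVI-ε and predict-then-optimize (PTO), have regret $\tilde O(\sqrt K+\varepsilon K)$. It proves first-order lower bounds for named algorithms, for planners that optimize in an action-independent model, and for count-based rules that may not read the rewards.

These bounds leave the status of the statistic unresolved. On the execution family of that paper, a count-based rule that does read the rewards escapes first-order loss (its Remark 7). There is also a reason to expect such escapes in general. An influential learner shapes its own counts, so the counts might carry a usable trace of what it tried. We therefore ask:

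*Can a learner correct for its own influence if it keeps only pooled counts?*

**A running total suffices for learning.** Our rule reads the next policy from the low-order digits of an optimistic average reward. Its regret against $N$ policies is $O(H\sqrt{NK\ln N})$ under influence of any size (Theorem 1). It needs only pooled counts whenever those determine the total reward.

**Lower bounds for every use of the counts.** For general rewards, no count-based rule avoids the term $\varepsilon\bar XHK$ (Theorem 2). When the counts do determine the reward, the factor $\sqrt{\ln N}$ is necessary (Theorem 3). For a class of tied two-stage problems these are the only two possibilities (Theorem 4).

**The exact obstruction.** On a finite family of distinguishable instances, linear regret can be forced only by pairs of instances whose expected counts move along one line in a fixed order. A linear program bounds the resulting loss, and is exact when the table is a single counter (Theorem 5).

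## 2 Related Work

**Learning with exogenous structure.** Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) study exact exogeneity, where pooling discards nothing. The closest work is Anonymous (2027), whose model we use and whose "statistic blind" learners prompted our question. Our lower bounds allow any use of the rewards and require no planning model. Cooper et al. (2006) and Esponda et al. (2021) analyze particular estimate-and-optimize rules under misspecified feedback. We optimize over all rules based on a given statistic.

**Bandits with limited memory.** Unrestricted $N$-armed bandits have minimax regret $\Theta(\sqrt{NK})$ (Auer et al., 2002; Audibert & Bubeck, 2009). Cover (1968) studies finite memory, and Liau et al. (2018) obtain nearly optimal regret with $O(1)$ words. Those learners choose what to store, such as an arm index and its recent performance. Ours can write nothing and sees only a total accumulated over all arms. We know of no earlier minimax analysis of this restriction.

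**Borrowed ideas.** Using the environment as memory appears in Peshkin et al. (1999). Changing behavior when cumulative performance falls behind an aspiration goes back at least to Radner (1975). Our confidence levels depend on $K/t$ in the manner of Audibert & Bubeck (2009). The lower bounds use the textbook monotone coupling of birth chains (Lindvall, 1992), a distorted expectation (Yaari, 1987), and the observation that conditioning on a likely event costs little relative entropy (Marton, 1986).

## 3 Setting

A state is a pair $(x,\xi)\in\mathcal X\times\Xi$ and actions are real numbers. All three sets are finite. There are $K$ episodes of horizon $H$ from a fixed initial state. The learner knows the rewards $r_h(x,a,\xi)\in[0,1]$, the update $x_{h+1}=f_h(x_h,a_h,\xi_{h+1})$ and the feasible action sets. The exogenous state follows an unknown kernel $P_\varepsilon(\cdot\mid\xi,x,a)$. We keep the assumption labels of Anonymous (2027).

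**Assumption A2 (Bounded action influence).** *For a reference kernel $P_0$ and all $(\xi,x,a)$,*
$$\|P_\varepsilon(\cdot\mid\xi,x,a)-P_0(\cdot\mid\xi)\|_1\le\varepsilon|a|.$$

**Assumption A3 (Action budget).** *The feasible sets enforce $\sum_h|a_h|\le\bar X$ and $|a_h|\le a_{\max}$ on every path.*

**Regret.** Write $V_M^\pi$ for the value of policy $\pi$ in the actual instance $M$, and $V_M^\star$ for the optimal value. We study
$$\mathrm{Regret}_M(K)=\mathbb E\sum_{k=1}^K\big(V_M^\star-V_M^{\pi_k}\big).$$

**Pooled learners.** Let $\mathbf n_t(\xi,\xi')$ count the transitions $\xi\to\xi'$ at stages $1,\dots,H-1$ of the first $t$ episodes.

**Definition 1.** A *pooled learner* plays a Markov policy $\pi_{t+1}=\mathcal L_t(\mathbf n_t,\omega)$, where $\omega$ is a random seed independent of the environment. The maps $\mathcal L_t$ are arbitrary. They may depend on $K$, the rewards and the family of possible instances.

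The class contains PTO and capped Exo-UCBVI-ε, with ties broken from the counts and the seed. It also contains posterior sampling in the exogenous model. Earlier tables are unavailable, since from them a learner could reconstruct its past policies and their outcomes. By absorbing randomization into $\omega$, we may assume that each $\pi_k$ lies in the finite set $\Pi$ of deterministic admissible Markov policies.

**Single-counter families.** A *family* is a set of instances that differ only in their kernels. It is *single-counter* if there are vectors $v_0$ and $e_0\ne0$ such that every episode adds $v_0+Ye_0$ to the table, with $Y\in\{0,1\}$. The table is then equivalent to $t$ together with the number $n_t$ of episodes that had $Y=1$. Every family with $H=|\Xi|=2$ is of this kind.

## 4 Learning from a running total

Fix admissible policies $\pi^0,\dots,\pi^{N-1}$ with $N\ge2$. Let $W_t$ be the total reward of the first $t$ episodes, divided by $H$.

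**Algorithm.** For each integer $j\ge0$ with $2^j<K$, set
$$L_j=4\ln\frac{NK}{2^j},\qquad \eta_j=\sqrt{\frac{NL_j}{2^j}},\qquad B_0=1,\qquad B_{j+1}=B_j+2^{j+2}\eta_j .$$
The *dial rule* plays $\pi^0$ first. After $t\in[2^j,2^{j+1})$ episodes, it plays the policy with index
$$\Big\lfloor\frac{Nz_t}{\eta_j}\Big\rfloor \bmod N,\qquad\text{where } z_t=\frac{W_t+B_j}{t}. \tag{1}$$

**Theorem 1 (Regret of the dial rule).** *In every instance $M$,*
$$\mathbb E\sum_{k=1}^K\Big(\max_iV_M^{\pi^i}-V_M^{\pi_k}\Big)\le400\,H\sqrt{NK\ln N}.$$

Suppose an episode's return is a fixed affine function of its transition counts, as when $r_h(x,a,\xi)=r(\xi)$. Then the dial rule is a pooled learner. Listing all of $\Pi$ gives $O(\sqrt K)$ regret with no term in $\varepsilon$. That list can be exponentially long in $|\mathcal X|$, and Proposition 8 shows that an exponential delay is unavoidable.

*Proof sketch.* Eq. (1) cuts the line into narrow cells, labeled cyclically by policies. The index $z_t$ starts above the best normalized value and falls through the cells of policies that cannot sustain it. Slightly below the best value lies a cell of the best policy. There the drift points upward, so the index rarely gets through. A lower bound on $z_t$ is a lower bound on the reward already collected. Appendix A gives the proof.

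## 5 Lower bounds

**An order that no rule can reverse.** In a single-counter family, suppose every policy makes $Y=1$ at least as likely in $M'$ as in $M$. Run one pooled learner in both instances. Whenever the counters agree it plays the same policy, so the runs can be coupled with the counter in $M$ never ahead. Optimal play, however, may require the counter to grow faster in $M$.

**Theorem 2 (First-order loss of every pooled learner).** *Let $0<\varepsilon\le1$, let $\bar X\ge1$ be an integer, and let $H\ge2\bar X+1$. There are two instances with $|\Xi|=2$ and actions $\{-1,0,1\}$ that satisfy A2 and A3 and on which every pooled learner has*
$$\max_M\mathrm{Regret}_M(K)\ge\frac{\min\{1,\varepsilon\bar X\}\,HK}{144}\qquad\text{for all }K.$$
*The instances share their rewards and reference kernel, and their kernels do not depend on $x$.*

The order is the largest possible when $P_0$ is known. Every policy's values under $P_0$ and $P_\varepsilon$ differ by at most $\varepsilon\bar XH/2$ (Anonymous, 2027, Lemma 7), so a reference-optimal policy loses at most $\varepsilon\bar XH$ per episode. The construction has only two distinct policies. Revealing the total reward would therefore reduce the regret to $O(H\sqrt K)$ by Theorem 1.

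**The logarithm is necessary.** We next consider Bernoulli arms whose reward is the counter itself.

**Theorem 3.** *Let $N\ge2$ and $0<\Delta\le\frac12$. In instance $i$, arm $i$ has mean $\frac12$ and the other $N-1$ arms have mean $\frac12-\Delta$. Suppose a rule selects arms from the time, the number of successes and a seed. Then its regret, averaged over $i$, is at least*
$$\frac1{16}\min\Big\{\Delta K,\ \frac19\sqrt{NK\ln N}\Big\}-\frac14N^{1/4}\sqrt K .$$

The rule may know both the gap and the optimal mean. With that knowledge, an unrestricted learner has regret bounded in $K$ (Bubeck et al., 2013).

*Proof sketch.* Small regret confines the counter to a band around $t/2$, and some arm is played on only an $O(1/N)$ share of that band. In the instance where this arm is best, we track a logarithmically weighted average of the counter's lower quantiles. Wrong arms slow it by $\Delta$. Confinement to few cells slows it too, because the lower tail keeps spreading. Appendix B.2 shows that both effects cannot be small.

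**Tied two-stage problems.** Take $H=2$, $\Xi=\{0,1\}$ and $P_0(1\mid\cdot)=\frac12$. The first action is one of $N\ge2$ values in $[\frac12,1]$ and is recorded in $x_2$. The second action is zero. The return is $\frac12+b_a(\xi_2-\frac12)$, with known slopes $b_a\in[-1,1]$, so all actions tie under $P_0$. For $0<\varepsilon\le1$, let $\mathcal R(K)$ be the minimax regret of pooled learners over all kernels satisfying A2.

**Theorem 4 (Dichotomy).** *(I) If all slopes equal $b$, then, up to absolute constants,*
$$\mathcal R(K)\asymp|b|\min\{\varepsilon K,\sqrt{NK\ln N}\}.$$
*(II) Otherwise $c\,\varepsilon K\le\mathcal R(K)\le\varepsilon K$ for all $K$, where $c>0$ depends only on the slopes.*

## 6 The exact price on finite families

Let $\mathcal F$ be a finite family, with any horizon and any finite $\Xi$. For a distribution $q$ on $\Pi$, let $v_M(q)$ be the expected count table of one episode in $M$, and let $\ell_M(q)$ be that episode's expected regret. Both are linear in $q$. Let $C_M$ be the range of $v_M$. Call $\mathcal F$ *distinguishable* if the maps $v_M$ are pairwise different.

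For a vector $e\ne0$, write $M\preceq_eM'$ if $C_M\cup C_{M'}$ lies on one line parallel to $e$ and
$$\langle e,v_{M'}(q)-v_M(q)\rangle\ge0\quad\text{for all }q.$$
An assignment $(q_M)_{M\in\mathcal F}$ is *monotone* if $M\preceq_eM'$ implies $\langle e,v_{M'}(q_{M'})-v_M(q_M)\rangle\ge0$. Define
$$\rho(\mathcal F)=\min_{(q_M)\text{ monotone}}\ \max_{M\in\mathcal F}\ell_M(q_M).$$
This is a linear program. It is feasible because constant assignments are monotone.

**Theorem 5 (Price of pooling).** *Let $\mathcal F$ be finite and distinguishable. There is a constant $c_{\mathcal F}$ such that, for each $K\ge2$, some pooled learner satisfies*
$$\max_{M\in\mathcal F}\mathrm{Regret}_M(K)\le\rho(\mathcal F)K+c_{\mathcal F}\sqrt{K\ln K}.$$
*If $\mathcal F$ is single-counter, every pooled learner has worst-case regret at least $\rho(\mathcal F)K$.*

In particular, suppose that in every instance the learner can move the expected counts in two independent directions. Then $\rho(\mathcal F)=0$, whatever the rewards.

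*Proof sketch.* We assign each instance a planned path for the table, and the learner follows the plan nearest to the table it sees. Two plans must prescribe the same play wherever they meet. Paths that are not confined to a common line can be perturbed to miss each other. Paths on a common line can be made to cross under a shared policy unless $\preceq_e$ forbids it. Appendix C gives the construction.

## 7 Conclusion and limitations

First-order loss under bounded influence can be caused by the pooled statistic itself, so no change of planner removes it in general. Access to the total reward does remove it, at a cost of order $\sqrt{\ln N}$ relative to unrestricted bandit learning.

Our upper bounds concern expected regret with known $K$, and their constants are not optimized. The lower bounds do not cover learners that store further statistics, such as action volumes. Theorem 5 is proved exact only for single-counter families. Its exactness for other families, and its extension to infinite ones, remain open.

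## References

Anonymous. Almost exogenous: Regret guarantees for reinforcement learning under bounded action influence. Under review, ICLR 2027.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

W. Cooper, T. Homem-de-Mello, and A. Kleywegt. Models of the spiral-down effect in revenue management. *Operations Research*, 2006.

T. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.

I. Esponda, D. Pouzo, and Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 2021.

H. Liang, J. Cheng, S. Sinclair, and Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? *ICLR*, 2026.

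D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

D. Maran, D. Salaorni, and M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

L. Peshkin, N. Meuleau, and L. Kaelbling. Learning policies with external memory. *ICML*, 1999.

R. Radner. Satisficing. *Journal of Mathematical Economics*, 1975.

J. Wan, S. Sinclair, D. Shah, and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. *ICML Workshop on Aligning RL Experimentalists and Theorists*, 2024.

M. Yaari. The dual theory of choice under risk. *Econometrica*, 1987.

## A Proofs for the dial rule

Let $Y_t=W_t-W_{t-1}\in[0,1]$. Let $i^\star$ index a best listed policy, with value $H\mu$. Fix an epoch $j$ and write $T=2^j$, $\eta=\eta_j$ and $L=L_j$. Note that $L\ge4\ln2$. Extend $z_t$ to $t=2T$ using the same $B_j$. During the epoch, policy $i^\star$ is played whenever $z_t\in[u,u+\eta/N)$ for some $u$ in $U=i^\star\eta/N+\eta\mathbb Z$.

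**Lemma 6 (Crossing a cell of the best policy).** *Let $u\in U\cap[0,\mu-\eta]$ and $s=(\mu-u)/\eta$. The event $A_u=\{z_T\ge u+\eta/N,\ z_{2T}<u\}$ has probability at most $18Ne^{-sL/2}$.*

*Proof.* Put $\gamma=\mu-u\in(0,1]$, so that $\gamma T\eta/N=sL$. Define
$$\zeta_t=sL-\gamma t(z_t-u),\qquad\text{which gives}\qquad \zeta_{t+1}-\zeta_t=\gamma(u-Y_{t+1})\le\gamma .$$
Condition on a history with $z_T\ge u+\eta/N$, so that $\zeta_T\le0$. Let $\tau$ be the first $t\ge T$ with $\zeta_t>sL$, capped at $2T$. On $A_u$ we have $\zeta_\tau>sL$. We bound the drift of $\cosh(\zeta_t^+)$ before $\tau$.

If $\zeta_t\le0$, then $\cosh(\zeta_{t+1}^+)\le\cosh\gamma\le1+\gamma^2$, whichever policy is played.

If $0<\zeta_t\le sL$, then $0\le z_t-u<T\eta/(Nt)\le\eta/N$, so policy $i^\star$ is played. The increment of $\zeta_t$ has conditional mean $-\gamma^2$ and lies in an interval of length $\gamma$. Hoeffding's lemma gives
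$$\mathbb E_t\cosh(\zeta_{t+1}^+)\le\tfrac12e^{\zeta_t}e^{-7\gamma^2/8}+\tfrac12e^{-\zeta_t}e^{9\gamma^2/8}\le\cosh\zeta_t+2\gamma^2,$$
where we used $e^{9\gamma^2/8}\le1+3\gamma^2$.

Therefore $\mathbb E\cosh(\zeta_\tau^+)\le1+2\gamma^2T=1+2s^2NL\le3N(sL)^2$. Markov's inequality and the bound $y^2\le3e^{y/2}$ for $y\ge0$ yield
$$\mathbb P(A_u)\le6N(sL)^2e^{-sL}\le18Ne^{-sL/2}.\qquad\square$$

*Proof of Theorem 1.* The case $K=1$ is trivial. Otherwise let $J=\lceil\log_2K\rceil$ and run the rule for $2^J\le2K$ episodes, which can only increase the regret.

*Step 1: few cells are crossed.* Let $\nu_j$ be the number of events $A_u$ from Lemma 6 that occur in epoch $j$. The corresponding values of $s$ are at least $1$ and spaced by $1$. Since $e^{-L_j/2}=(2^j/(NK))^2\le\frac14$,
$$\mathbb E\nu_j\le24N\Big(\frac{2^j}{NK}\Big)^2\le\frac{12\cdot2^j}{K}.$$

*Step 2: crossings control the deficit.* Let $d_j=\big(\mu-(W_{2^j}+B_j)/2^j\big)^+$. Then $d_0=0$, and epoch $j$ starts with $z_T\ge\mu-d_j$. Every $u\in U$ in the interval $(z_{2T},\,\mu-d_j-\eta_j]$ is nonnegative and is counted by $\nu_j$. As $U$ has spacing $\eta_j$,
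$$\mu-z_{2T}\le d_j+(\nu_j+2)\eta_j .$$
Replacing $B_j$ by $B_{j+1}$ raises $z_{2T}$ by $2\eta_j$. Hence $d_{j+1}\le d_j+\nu_j\eta_j$.

*Step 3: assembly.* The regret divided by $H$ is at most
$$\mathbb E\big[2^J\mu-W_{2^J}\big]\le B_J+2K\sum_{j<J}\eta_j\,\mathbb E\nu_j\le1+28\sum_{j<J}\sqrt{N2^jL_j}.$$
With $i=J-1-j$, we have $2^j\le K2^{-i}$ and $L_j\le4(i+2)\ln N$. Since $\sum_{i\ge0}\sqrt{(i+2)2^{-i}}<7$, the right side is at most $1+392\sqrt{NK\ln N}$. $\square$

## B Proofs for the lower bounds

### B.1 Order preservation

In a single-counter family, let $\mu_M(\pi)$ be the probability that $Y=1$ under $\pi$ in $M$.

**Lemma 7.** *If $\mu_M(\pi)\le\mu_{M'}(\pi)$ for all $\pi\in\Pi$, then every pooled learner has $\mathbb E_Mn_K\le\mathbb E_{M'}n_K$.*

*Proof.* Give both runs the same seed and the same independent uniform variables $U_1,U_2,\dots$. In each run, increment the counter in episode $k$ when $U_k$ is below the success probability of the policy played. Denote the counters by $n_t$ and $n'_t$.

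If $n_t=n'_t$, both runs play the same policy, so $n_{t+1}\le n'_{t+1}$. If $n_t<n'_t$, then $n_{t+1}\le n_t+1\le n'_{t+1}$. Induction gives $n_K\le n'_K$. $\square$

*Proof of Theorem 2.* Let $\Xi=\{0,1\}$, $\xi_1=0$ and $P_0(0\mid\cdot)=1$. Under $P_\varepsilon$, state $1$ always returns to $0$. From state $0$, action $a$ leads to $1$ with probability $p_a$, where $p_0=0$ and $p_{\pm1}\le\varepsilon/2$. Thus A2 holds.

The first action is a sign $\sigma\in\{\pm1\}$. The feasible sets force its repetition through stage $\bar X$, as long as state $1$ has not appeared. All other actions are forced to be $0$. Thus A3 holds with $a_{\max}=1$. The endogenous state records $\sigma$, the remaining budget and the indicator $Y$ that state $1$ has appeared.

An episode contains $Y$ transitions $0\to1$, $Y$ transitions $1\to0$ and $H-1-2Y$ transitions $0\to0$. The family is therefore single-counter. Put
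$$\lambda=1-(1-\varepsilon/2)^{\bar X}\ge1-e^{-\varepsilon\bar X/2}\ge\tfrac13\min\{1,\varepsilon\bar X\}.$$
Each sign can be given any success probability in $[0,\lambda]$. Let the probabilities for $(+,-)$ be $(\lambda,0)$ in $M$ and $(\lambda,\lambda/2)$ in $M'$.

The reward is zero through stage $\bar X$ and equals $\frac12\big(Y+\frac34\lambda\mathbf 1\{\sigma=-1\}\big)$ at every later stage. The optimal sign is $+$ in $M$ and $-$ in $M'$. In both instances the wrong sign loses $(H-\bar X)\lambda/8\ge H\lambda/16$.

Let $s$ and $s'$ be the expected fractions of wrong signs in $M$ and $M'$. Lemma 7 gives $\lambda(1-s)\le\lambda(1+s')/2$. Hence $2s+s'\ge1$ and $\max\{s,s'\}\ge\frac13$. One of the two regrets is at least $\lambda HK/48$. $\square$

### B.2 Proof of Theorem 3

Let $R$ be the average regret. Fix a seed value under which the average regret is at most $R$. The rule now assigns an arm to each cell $(t,n)$.

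*Step 1: an arm with few cells.* Put $B=8R+\sqrt K$. The band $\{(t,n):0\le t<K,\ |n-t/2|\le B\}$ has at most $3BK$ cells. Fewer than $N/2$ instances have regret above $2R$, and fewer than $N/3$ arms own more than $9BK/N$ band cells. Choose $i$ outside both groups, and let $Z$ be the set of band cells of arm $i$. We work in instance $i$, writing $p_t(n)\in\{\frac12,\frac12-\Delta\}$ for the success probability at $(t,n)$.

*Step 2: conditioning on the band.* The process $n_t-t/2$ is a martingale minus $\Delta$ times the number of wrong plays so far. The martingale has variance at most $K/4$ at time $K$. By Kolmogorov's inequality, it ever exceeds $\sqrt K$ in absolute value with probability at most $\frac14$. By Markov's inequality, the subtracted term ever exceeds $8R$ with probability at most $\frac14$. Hence
$$E=\{|n_t-t/2|\le B\text{ for all }t\le K\}$$
has probability at least $\frac12$.

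Under $\mathbb Q=\mathbb P(\cdot\mid E)$ the counter is still a Markov chain, because $E$ is an intersection of single-time constraints. Let $m_t$ be its mass function at time $t$, $F_t$ its distribution function, and $\tilde p_t(n)$ its success probability. Set $\tilde p=p$ where $m_t(n)=0$. Since $\mathrm{KL}(\mathbb Q\|\mathbb P)=-\ln\mathbb P(E)\le\ln2$, the chain rule and Pinsker's inequality give
$$\sum_{t<K}\sum_nm_t(n)\big(\tilde p_t(n)-p_t(n)\big)^2\le\frac{\ln2}{2}. \tag{2}$$

*Step 3: a soft minimum.* Put $D=\sqrt N$ and $L=\ln(1+D)$, and define
$$\Phi_t=\frac1L\sum_{n\ge0}\ln\frac{1+D}{1+DF_t(n)},\qquad w_t(n)=\ln\frac{1+DF_t(n)}{1+DF_t(n-1)}.$$
Each $n$ contributes a nonnegative amount to $\Phi_t$, and contributes $1$ if it lies below the support of $m_t$. Thus $\Phi_0=0$ and $\Phi_K\ge K/2-B$. Moreover
$$0\le w_t(n)\le Dm_t(n),\qquad\sum_nw_t(n)=L.$$
The recursion $F_{t+1}(n)=(1-\tilde p_t(n))F_t(n)+\tilde p_t(n)F_t(n-1)$ gives the identity
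$$L(\Phi_{t+1}-\Phi_t)=\sum_n\Lambda\big(\tilde p_t(n),w_t(n)\big),\qquad\Lambda(p,w)=-\ln(1-p+pe^{-w}). \tag{3}$$
Cells outside the band have $w_t(n)=0$ and contribute nothing.

*Step 4: the soft minimum lags.* For $w\ge0$, the function $\Lambda(\cdot,w)$ is nonnegative, nondecreasing and convex, with $\Lambda(1,w)=w$. For $p\le\frac12$ this implies
$$\Lambda(\tilde p,w)\le\Lambda(p,w)+2|\tilde p-p|\,w .$$
Jensen's inequality gives $\Lambda(p,w)\le p'w+\mathrm{kl}(p',p)$ for every $p'\in[0,1]$, where $\mathrm{kl}$ is the Bernoulli divergence.

Fix $\theta\in(0,\Delta]$. On band cells outside $Z$, take $p'=p\le\frac12-\theta$. On $Z$, take $p'=\frac12-\theta$ and use $\mathrm{kl}(\frac12-\theta,\frac12)\le4\theta^2$. Summing Eq. (3) over $t$ yields
$$L\Phi_K\le\big(\tfrac12-\theta\big)LK+4\theta^2|Z|+2\sum_{t,n}|\tilde p_t(n)-p_t(n)|\,w_t(n).$$
By Cauchy–Schwarz and Eq. (2), the last sum is at most $\sqrt{LKD\ln2/2}$. Divide by $L\ge\ln2$ and use the bounds on $\Phi_K$ and $|Z|$ to obtain
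$$\theta K\le B+\frac{36\,\theta^2K}{NL}\,B+2N^{1/4}\sqrt K .$$
Choose $\theta=\min\{\Delta,\frac19\sqrt{N\ln N/K}\}$. Since $L\ge\frac12\ln N$, the fraction is at most $1$. Therefore $\theta K\le16R+4N^{1/4}\sqrt K$, which is the claim. $\square$

### B.3 Proof of Theorem 4

Write $\frac12+\delta_a$ for the probability that action $a$ leads to $\xi_2=1$. Assumption A2 requires $|\delta_a|\le\varepsilon/2$ and permits every choice with $|\delta_a|\le\varepsilon/4$. Every learner thus has regret at most $\varepsilon K\max_a|b_a|$. Exchanging the two outcomes if necessary, assume $\max_ab_a=\max_a|b_a|$.

*(I)* Regret equals $b$ times the regret for the reward $\xi_2$, so take $b=1$. Theorem 1 completes the upper bound.

For the lower bound, put $G=\min\{\varepsilon K,\sqrt{NK\ln N}\}$. Theorem 3 with $\Delta=\varepsilon/4$ gives $\mathcal R(K)\ge G/144-\sqrt{NK}/4$. This is at least $G/288$ when $G\ge72\sqrt{NK}$.

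In the remaining case we use the classical bound (Auer et al., 2002, proof of Theorem A.2). Suppose one uniformly chosen Bernoulli arm has mean $\frac12+\Delta$, the others have mean $\frac12$, and $\Delta\le\frac14\min\{1,\sqrt{N/K}\}$. Then every learner has expected regret at least $\Delta K/5$. Taking $\Delta=\frac14\min\{\varepsilon,\sqrt{N/K}\}$ gives $\mathcal R(K)\ge G/1440$.

*(II)* Let $b>b'$ be the two largest distinct slopes, so that $b>0$ and $|b'|\le b$. Call the actions of slope $b$ *steep*. Put $d=\varepsilon/8$ and $g=(1-b'/b)d/2\in(0,d]$.

In both of two instances, give every non-steep action $\delta_a=d$. Give the steep actions $\delta_a=d-3g$ in $M$ and $\delta_a=d-g$ in $M'$. All these values have magnitude at most $\varepsilon/4$.

The best non-steep action has value $\frac12+b(d-2g)$. Hence steep actions lose $bg$ in $M$, and non-steep actions lose at least $bg$ in $M'$. Let $s$ and $s'$ be the expected fractions of these mistakes. Lemma 7 gives $d-3gs\le d-g(1-s')$, so $\max\{s,s'\}\ge\frac14$. One of the two regrets is at least $bgK/4=(b-b')\varepsilon K/64$. $\square$

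### B.4 Large endogenous spaces

**Proposition 8.** *For $d\ge1$ and $0<\varepsilon\le1$, there is a family satisfying A2 and A3 with $|\Xi|=3$, $|\mathcal X|=O(2^d)$, $H=d+2$ and rewards $r(\xi)$, on which every pooled learner has worst-case regret at least $\varepsilon K/8$ whenever $\ln(KH)\le2^d/72$.*

*Proof.* Let $\Xi=\{0,1,2\}$, $\xi_1=0$ and $r(\xi)=\mathbf 1\{\xi=2\}$. The reference kernel draws a fair bit. The state $x$ records the first $d$ draws. Actions are forced to be zero, except that the learner chooses a sign at stage $d+1$. If this sign equals a hidden sign $\sigma(x)$, the next draw is replaced by state $2$ with probability $\varepsilon/2$.

Draw the $2^d$ hidden signs independently and uniformly. For a fixed seed and episode, the learner selects among at most $(KH)^9$ policies, one for each table. By the maximal inequality for sub-Gaussian variables, their largest fraction of agreement with $\sigma$ has expectation at most
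$$\tfrac12+\sqrt{9\ln(KH)/2^{d+1}}\le\tfrac34 .$$
Each episode therefore loses at least $\varepsilon/8$ on average over $\sigma$. $\square$

## C Proofs for finite families

A *plan* gives each $M\in\mathcal F$ a right-continuous control $q_M(t)$, $t\ge0$, which takes values in the distributions on $\Pi$ and has finitely many constant pieces. Its paths are
$$y_M(t)=\int_0^tv_M(q_M(s))\,ds.$$
The plan is *readable* if there is $c>0$ such that $\|y_M(t)-y_{M'}(t)\|_\infty\le c$ implies $q_M(t)=q_{M'}(t)$.

**Lemma 9.** *If $\mathcal F$ is distinguishable and $(q_M^\star)$ is monotone, there is a readable plan with $q_M(t)=q_M^\star$ for all $M$ and all sufficiently large $t$.*

*Proof.* We repeatedly use the fact that a convex set is not covered by finitely many affine subspaces, none of which contains it. By this fact, some $q$ makes the vectors $v_M(q)$ pairwise distinct. Give this control to every instance for one unit of time. The positions are then distinct.

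Put $g_M=v_M(q^\star_M)$. At distinct positions, say that a pair *has collision time* $s>0$ if
$$y_{M'}-y_M=s(g_M-g_{M'}).$$
Call a pair *collinear* if $C_M\cup C_{M'}$ lies on a line. Call it *inverted* if it is collinear and has a collision time. Because $y_M(t)\in tC_M$, the difference of positions in a collinear pair stays parallel to that line. Whether the pair is inverted can therefore change only when its paths meet.

*Step 1: general position.* For a time short enough that no paths can meet, give each $M$ a velocity $c_M\in C_M$. We claim that the velocities can be chosen so that afterwards (a) only collinear pairs have collision times, and (b) those times are distinct. It suffices to show that each possible failure imposes an affine condition on $(c_M)$ that does not hold identically.

For (a), consider a non-collinear pair. If $g_M=g_{M'}$, it has no collision time. Otherwise a collision time requires $y_{M'}-y_M\in\mathbb R(g_M-g_{M'})$. If this held for all velocities, both $C_M$ and $C_{M'}$ would be parallel to $g_M-g_{M'}$. They would then lie on the line through $g_M$ and $g_{M'}$, a contradiction.

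For (b), call $M$ *rigid* if $C_M$ is a point. A rigid instance has $y_M(t)=tg_M$, so no inverted pair has two rigid members. The collision time of an inverted pair is affine in the velocities, and it varies with the velocity of each non-rigid member. Take two different inverted pairs. If some non-rigid instance belongs to exactly one of them, their times are not identically equal.

Otherwise the pairs are $\{M,M'\}$ and $\{M,M''\}$, where $M'$ and $M''$ are rigid and $C_M$ is a segment with some direction $e$. Write $g_M-g_{M'}=\alpha'e$ and $g_M-g_{M''}=\alpha''e$. Distinguishability gives $\alpha'\ne\alpha''$. Moving $c_M$ along $e$ changes the two times in proportion to $1/\alpha'$ and $1/\alpha''$, so again they are not identically equal.

*Step 2: removing one inversion.* If no pair is inverted, use the controls $q_M^\star$ forever. No paths meet again.

Otherwise let $\{M,M'\}$ have the smallest collision time $s$, and put $e=g_M-g_{M'}$. Since $\langle e,g_{M'}-g_M\rangle<0$, monotonicity rules out $M\preceq_eM'$. The pair is collinear, so some $q$ satisfies
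$$v_M(q)-v_{M'}(q)=\kappa e\qquad\text{with }\kappa>0.$$
Use the target controls $q^\star$ for time $s-\delta$, after which $y_{M'}-y_M=\delta e$. For a further time $2\delta/\kappa$, give $M$ and $M'$ the common control $q$ while the others keep their targets. Now $y_{M'}-y_M=-\delta e$, and the pair is no longer inverted.

Under the target controls, every other pair stays a positive distance apart throughout the time $s$. For small $\delta$, no other pair meets during this step. The number of inverted pairs has therefore dropped by one, and we return to Step 1.

The procedure terminates. On each constant piece, any two instances either share their control or do not meet on the closure of that piece. Two affine paths that do not meet on a closed interval or half-line stay a positive distance apart there. There are finitely many pieces and pairs, so the plan is readable. $\square$

*Proof of Theorem 5.* Apply Lemma 9 to an assignment attaining $\rho(\mathcal F)$. Let the plan have $m$ pieces, readability constant $c$ and last switching time $\tau$. Put
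$$T=\frac{2H}{c}\Big(m+\sqrt{K\ln(2|\Xi|^2K^2)}\Big).$$
After $t$ episodes, the learner finds an instance $\widehat M$ minimizing $\|\mathbf n_t-Ty_{\widehat M}(t/T)\|_\infty$. It then draws a policy from $q_{\widehat M}(t/T)$, using a fresh coordinate of its seed. This is a pooled learner.

Let $M$ be the true instance. Compare the learner with an oracle that always draws from $q_M(t/T)$, using the same randomness. The oracle's episodes are independent. Its expected table differs from $Ty_M(t/T)$ by at most $mH$ in each entry, because only unit time intervals containing a switch contribute an error. Hoeffding's inequality and a union bound show that, with probability at least $1-1/K$, the oracle's table satisfies
$$\|\mathbf n_t-Ty_M(t/T)\|_\infty\le cT/2\qquad\text{for all }t\le K.$$
At any such table, $\|y_{\widehat M}(t/T)-y_M(t/T)\|_\infty\le c$. Readability then makes the learner use the oracle's control. By induction the two runs coincide on this event, and so
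$$\mathrm{Regret}_M(K)\le\rho(\mathcal F)K+H(\tau T+1)+H.$$
This proves the upper bound.

Now let $\mathcal F$ be single-counter, so that $v_M(q)=v_0+\mu_M(q)e_0$. Given any pooled learner, let $q_M$ be the law of its policy in a uniformly chosen episode in $M$. Then
$$\mathrm{Regret}_M(K)=K\ell_M(q_M),\qquad\mathbb E_Mn_K=K\mu_M(q_M).$$
Suppose $M\preceq_eM'$ with $M\ne M'$. By distinguishability, $e$ is a multiple of $e_0$. According to the sign of that multiple, either $\mu_M\le\mu_{M'}$ or $\mu_{M'}\le\mu_M$ holds for every policy. In both cases Lemma 7 gives $\langle e,v_{M'}(q_{M'})-v_M(q_M)\rangle\ge0$. The assignment $(q_M)$ is therefore monotone, and $\max_M\ell_M(q_M)\ge\rho(\mathcal F)$. $\square$
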